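\documentclass[conference,a4paper]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}

\begin{document}

\title{A Short Proof of the Common Randomness Capacity Bounds for Finite Compound Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Two terminals observe a memoryless compound source and generate common randomness (CR) with the help of a one-way noiseless link of positive rate. The alphabets and the state set are finite, neither terminal knows the state, and the state does not affect the distribution of the sender's observation. Ezzine, Wiese, Deppe and Boche gave single-letter lower and upper bounds on the CR capacity of this model. We give a short, self-contained proof of both. The lower bound follows from one integral for exponential random variables, the weak law of large numbers and the chain rule, with no typical sequences, covering and packing estimates or Markov lemma. The converse uses one auxiliary random variable for all states and needs no sum identity. It also shows that the lower bound is the capacity.
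\end{abstract}

\section{Introduction}

Common randomness (CR) generation asks two parties with correlated observations to produce random variables that have large entropy and are equal with high probability \cite{AC2}. Such variables are a resource for identification and for coding against a jammer \cite{AC2,survey}. If they are also hidden from an eavesdropper, they serve as secret keys \cite{Maurer,AC1}.

For a finite source with known statistics and a one-way link of limited rate, the CR capacity was found by Ahlswede and Csisz\'ar \cite{AC2}. They also treated a sender with separate links to several receivers \cite[Theorem 4.2]{AC2}; see \cite{LCV,LCCV} for later work on that model. Ezzine, Wiese, Deppe and Boche \cite{EWDB} studied compound sources, where the statistics of the receiver's observation depend on an unknown state. Their main theorem bounds the compound CR capacity from both sides. Its proof uses a binned codebook of typical sequences, three typicality parameters, covering and packing estimates, the Markov lemma, and a sum identity of Csisz\'ar and K\"orner. According to the survey \cite[Table I]{survey}, the later article \cite{EWDBjournal} gives a single-letter formula for this capacity. We know that article only through the survey, so our comparison of proofs refers to \cite{EWDB}.

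A different line of work replaces typicality by coupled sampling. Li and El Gamal \cite{LE} introduced the Poisson functional representation, and Li and Anantharam \cite{LA} proved the Poisson matching lemma, from which they obtained a short achievability proof for Wyner--Ziv coding. The lemma has since been applied to secret key generation \cite{HSK} and to compound wiretap channels \cite{LL}. On a finite set, the underlying calculation involves only exponential random variables and appears in the work of Moulton and Jiang \cite{MJ}. Earlier, Luo and Devetak \cite{LD} derived CR generation from channel simulation.

Our contribution is a short proof of the full main theorem of \cite{EWDB} by coupled sampling. We start from the Wyner--Ziv encoder and decoder of \cite[Section V]{LA}. The result proved there concerns distortion for a known source. Here we need one deterministic protocol that is reliable in every state and has an output of large entropy. Two observations supply this.
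\begin{itemize}
\item The receiver need not test or estimate the state. It decodes with the average of the posteriors of all states, as with the mixtures used in universal coding. The error analysis remains a single inequality.
\item The entropy needs no estimate of its own. The random protocol is independent of the source and simulates the test channel exactly, so on average its output has entropy at least $nI(U;X)$. This is the elementary lower bound for functional representations (cf.\ \cite{LE}), and discarding the unreliable protocols costs only $o(n)$ bits.
\end{itemize}
For the converse, we take the auxiliary random variable used in the setting with several receivers \cite[Section IV]{LCV}, \cite[Appendix A]{LCCV}. It does not depend on the state, so the simpler argument also shows that the lower bound is tight. In view of \cite{AC2,EWDBjournal}, we do not claim this capacity formula as new. None of the results cited above is assumed in our proofs.

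\textit{Outline:} Section~\ref{sec:model} gives the model and states the theorem. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:cor} recovers the two cases of \cite{EWDB} in which the bounds agree, and Section~\ref{sec:concl} concludes. The Appendix checks that the suprema in the theorem are attained.

\textit{Notation:} Logarithms are to base $2$. We write $X^i=(X_1,\dots,X_i)$, and bold letters denote fixed sequences of length $n$. The indicator of a statement is $\mathbf 1\{\cdot\}$. A conditional distribution given a letter of probability zero is taken to be uniform.

\section{System Model, Definitions and Main Result}
\label{sec:model}

\subsection{System Model}
\label{sec:sys}

The model and the definitions are those of \cite{EWDB}. Let $\mc X$, $\mc Y$ and $\mc S$ be finite sets. Let $\{P_{XY_s}\}_{s\in\mc S}$ be distributions on $\mc X\times\mc Y$ with a common marginal $P_X$, which we may assume to have full support. In state $s$, the pairs $(X_i,Y_{s,i})$, $1\le i\le n$, are i.i.d.\ with distribution $P_{XY_s}$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y_s^n$. They know the family of distributions but not $s$. A noiseless link of rate $R>0$ leads from $A$ to $B$.

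\begin{definition}
\label{def:protocol}
A protocol of block-length $n$ is a triple of deterministic maps
\[
\Phi:\mc X^n\to\mc K,\qquad f:\mc X^n\to\{1,\dots,M\},\qquad \Psi:\mc Y^n\times\{1,\dots,M\}\to\mc K,
\]
where $\mc K$ is finite and $M\le 2^{nR}$. Its outputs in state $s$ are $K=\Phi(X^n)$ and $L_s=\Psi(Y_s^n,f(X^n))$.
\end{definition}

\subsection{Achievable Rate and Capacity}

\begin{definition}
\label{def:rate}
A rate $\rho$ is achievable if there is a constant $c\ge0$ such that, for all $\alpha,\delta>0$ and all sufficiently large $n$, some protocol of block-length $n$ satisfies
\begin{align}
\PP[K\ne L_s]&\le\alpha\quad\text{for all }s\in\mc S,\label{eq:error}\\
|\mc K|&\le2^{cn},\label{eq:card}\\
\tfrac1nH(K)&>\rho-\delta.\label{eq:rate}
\end{align}
The largest achievable rate is the compound CR capacity $C_{CCR}(R)$.
\end{definition}

\subsection{Main Result}

An \emph{auxiliary} $U$ is given by a channel $P_{U|X}$ from $\mc X$ to a finite set $\mc U$. In state $s$, the triple $(U,X,Y_s)$ has distribution $P_{U|X}P_{XY_s}$, so $U-X-Y_s$ is a Markov chain for every $s$. Put $\Delta_s(U)=I(U;X)-I(U;Y_s)$ and
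\[
F(R)=\sup_{U:\ \max_{s}\Delta_s(U)\le R}I(U;X),\qquad
F_s(R)=\sup_{U:\ \Delta_s(U)\le R}I(U;X).
\]
Both suprema are maxima (see the Appendix). The lower and upper bounds of \cite[Theorem 1]{EWDB} are $F(R)$ and $\min_sF_s(R)$, respectively.

\begin{theorem}
\label{thm:main}
For the model of Section~\ref{sec:sys} and every $R>0$,
\begin{equation}
C_{CCR}(R)\ge F(R)\label{eq:lower}
\end{equation}
and
\begin{equation}
C_{CCR}(R)\le F(R)\le\min_{s\in\mc S}F_s(R).\label{eq:upper}
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Corollaries 1 and 2]{EWDB}}]
\label{cor}
We have $C_{CCR}(R)=\min_sF_s(R)$ in each of the following cases.
\begin{enumerate}
\item $R\ge\max_sH(X|Y_s)$. The common value is then $H(X)$.
\item There is a state $s'$ such that $X-Y_s-Y_{s'}$ is a Markov chain for every $s$.
\end{enumerate}
\end{corollary}

\begin{remark}
Both parts of the proof use the following scaling property:
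\begin{equation}
F(\theta R)\ge\theta F(R)\qquad\text{for all }R>0\text{ and }0<\theta\le1.\label{eq:scale}
\end{equation}
To see it, toss an independent coin, keep $U$ with probability $\theta$, and otherwise replace it by a new erasure symbol. This multiplies $I(U;X)$ and every $I(U;Y_s)$ by $\theta$.
\end{remark}

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\label{sec:lower}

Fix $\alpha,\delta>0$. By \eqref{eq:scale} with $\theta<1$ close to $1$, there is an auxiliary $U$ such that
\begin{equation}
I(U;X)>F(R)-\delta/2\qquad\text{and}\qquad\Delta_s(U)<R\quad\text{for all }s\in\mc S.\label{eq:U}
\end{equation}
We construct a random protocol from $U$, bound its error probability and its entropy, and then fix one realization.

Let $\mc I$ be a finite set, and let $Z_j$, $j\in\mc I$, be independent exponential random variables with mean $1$. For a distribution $a$ on $\mc I$, define the \emph{winner}
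\[
W(a)=\operatorname*{arg\,min}_{j:\ a_j>0}\ Z_j/a_j .
\]
Ties have probability zero and are broken in a fixed order. The next lemma is the finite case of \cite[Lemma 1]{LA}, and we prove it as in \cite[Theorem II.1]{MJ}.

\begin{lemma}
\label{lem:race}
The winner $W(a)$ has distribution $a$. If $b$ is another distribution on $\mc I$ and $a_j,b_j>0$, then
\[
\PP[W(a)=W(b)=j]\ge\Big(\frac1{a_j}+\frac1{b_j}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $a_j>0$. For any numbers $t_k\ge0$,
\[
\PP[Z_k>t_kZ_j\text{ for all }k\ne j]=\int_0^\infty e^{-z}\prod_{k\ne j}e^{-t_kz}\,dz=\frac1{1+\sum_{k\ne j}t_k}.
\]
For $t_k=a_k/a_j$, the event is $\{W(a)=j\}$ up to a null set, and the denominator is $1/a_j$. For $t_k=a_k/a_j+b_k/b_j$, the event implies $W(a)=W(b)=j$, and the denominator is $1/a_j+1/b_j-1$.
\end{proof}

\textit{The protocol.} Define
\[
p(\bu|\bx)=\prod_{i=1}^nP_{U|X}(u_i|x_i),\qquad
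q_s(\bu|\by)=\prod_{i=1}^nP_{U|Y_s}(u_i|y_i),\qquad
q=\frac1{|\mc S|}\sum_{s\in\mc S}q_s .
\]
Let $M=\lfloor2^{nR}\rfloor$ and $\mc I=\mc U^n\times\{1,\dots,M\}$, and draw the $Z_j$ independently of the source. Consider the following distributions on $\mc I$:
\[
a_{\bx}(\bu,m')=\frac{p(\bu|\bx)}M,\qquad b_{\by,m}(\bu,m')=q(\bu|\by)\,\mathbf 1\{m'=m\}.
\]
Each terminal computes the winner for its own distribution:
\[
\big(\Phi(\bx),f(\bx)\big)=W(a_{\bx}),\qquad\big(\Psi(\by,m),m\big)=W(b_{\by,m}).
\]
This defines a random protocol $\Pi=(\Phi,f,\Psi)$. It takes finitely many values, is independent of the source, and does not use the state.

\textit{Error probability.} Fix $s$ and a pair $(\bx,\by)$ of positive probability in state $s$. The sums below run over the $\bu$ with $p(\bu|\bx)>0$. For these, $q_s(\bu|\by)>0$ as well. We have
\begin{align*}
\PP[K=L_s\mid X^n=\bx,Y_s^n=\by]
&=\sum_{\bu}\sum_{m=1}^M\PP\big[W(a_{\bx})=W(b_{\by,m})=(\bu,m)\big]\\
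&\overset{(a)}{\ge}\sum_{\bu}M\Big(\frac M{p(\bu|\bx)}+\frac1{q(\bu|\by)}\Big)^{-1}\\
&\overset{(b)}{\ge}\sum_{\bu}p(\bu|\bx)\Big(1+\frac{|\mc S|}M\,\frac{p(\bu|\bx)}{q_s(\bu|\by)}\Big)^{-1},
\end{align*}
where $(a)$ is Lemma~\ref{lem:race} and $(b)$ uses $q\ge q_s/|\mc S|$. Averaging over $(\bx,\by)$ gives
\begin{equation}
\PP[K=L_s]\ge\EE\bigg[\Big(1+\frac{|\mc S|\,2^{\Lambda_n}}{M}\Big)^{-1}\bigg],\qquad
\Lambda_n=\sum_{i=1}^n\log\frac{P_{U|X}(U_i|X_i)}{P_{U|Y_s}(U_i|Y_{s,i})},\label{eq:agree}
\end{equation}
where the $(U_i,X_i,Y_{s,i})$ are i.i.d.\ copies of $(U,X,Y_s)$. Each summand of $\Lambda_n$ has mean $H(U|Y_s)-H(U|X)=\Delta_s(U)<R$, and $M\ge2^{nR-1}$. By the weak law of large numbers, $2^{\Lambda_n}/M\to0$ in probability. Hence the expectation in \eqref{eq:agree} tends to $1$, and
\begin{equation}
\lim_{n\to\infty}\PP[K\ne L_s]=0\qquad\text{for all }s\in\mc S.\label{eq:vanish}
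\end{equation}

\textit{Entropy.} We have
\begin{equation}
H(K|\Pi)\ge I(K;X^n|\Pi)\overset{(a)}{=}I(K,\Pi;X^n)\ge I(K;X^n)\overset{(b)}{=}nI(U;X),\label{eq:entropy}
\end{equation}
where $(a)$ holds because $\Pi$ is independent of $X^n$, and $(b)$ holds because $\PP[K=\bu\mid X^n=\bx]=p(\bu|\bx)$ by Lemma~\ref{lem:race}.

\textit{Fixing the protocol.} By independence, conditioning on $\Pi=\pi$ amounts to running the deterministic protocol $\pi$ on the source. Call $\pi$ \emph{reliable} if it satisfies \eqref{eq:error}. By the union bound, Markov's inequality and \eqref{eq:vanish},
\[
\varepsilon_n:=\PP[\Pi\text{ is not reliable}]\le\frac1\alpha\sum_{s\in\mc S}\PP[K\ne L_s]\longrightarrow0 .
\]
For large $n$ there is therefore a reliable realization. Let $\pi^\star$ be one for which the entropy of $K$ is largest. In every realization, $K$ is a function of $X^n$ and has entropy at most $n\log|\mc X|$. Thus \eqref{eq:entropy} yields
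\[
nI(U;X)\le H(K|\Pi)\le H(K|\Pi=\pi^\star)+\varepsilon_n\,n\log|\mc X|.
\]
Together with \eqref{eq:U}, this shows that $\pi^\star$ satisfies \eqref{eq:rate} with $\rho=F(R)$ for large $n$.

Finally, take $\mc K$ to be the range of the map $\Phi$ of $\pi^\star$, and replace each value of $\Psi$ outside $\mc K$ by a fixed element of $\mc K$. This creates no new errors and gives \eqref{eq:card} with $c=\log|\mc X|$. So $F(R)$ is achievable, which proves \eqref{eq:lower}.

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{sec:upper}

Let $\rho$ be achievable with constant $c$, and consider a protocol satisfying \eqref{eq:error}--\eqref{eq:rate}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the source, and set
\[
U=(K,X^{T-1},T).
\]
The pair $(X_T,Y_{s,T})$ has distribution $P_{XY_s}$ and is independent of $T$. Given $(X^n,T)$, the variable $U$ is fixed and $Y_{s,T}$ has distribution $P_{Y_s|X}(\cdot|X_T)$. Hence $U-X_T-Y_{s,T}$ is a Markov chain. Since $P_{U|X_T}$ does not depend on $s$, it defines an auxiliary. By the chain rule and the independence of the source letters,
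\begin{align*}
H(K)=I(K;X^n)&=\sum_{i=1}^nI(K,X^{i-1};X_i)=nI(U;X_T),\\
I(K;Y_s^n)&=\sum_{i=1}^nI(K,Y_s^{i-1};Y_{s,i})\overset{(a)}{\le}\sum_{i=1}^nI(K,X^{i-1};Y_{s,i})=nI(U;Y_{s,T}),
\end{align*}
where $(a)$ is data processing: given $X^{i-1}$, the sequence $Y_s^{i-1}$ is independent of $(X^n,Y_{s,i})$, and hence of $(K,Y_{s,i})$. Subtracting the two lines, we obtain for every $s$
\[
n\Delta_s(U)\le H(K|Y_s^n)\le H(f(X^n))+H(K|Y_s^n,f(X^n))\overset{(b)}{\le}nR+1+\alpha cn,
\]
where $(b)$ uses $M\le2^{nR}$ and Fano's inequality with \eqref{eq:error} and \eqref{eq:card}. Put $\eta=1/n+\alpha c$. Then \eqref{eq:rate}, the definition of $F$, and \eqref{eq:scale} with $\theta=R/(R+\eta)$ give
\[
\rho-\delta<I(U;X_T)\le F(R+\eta)\le\Big(1+\frac\eta R\Big)F(R).
\]
Letting $n\to\infty$ and then $\alpha,\delta\to0$ yields $\rho\le F(R)$. Moreover, $F(R)\le F_s(R)$ for every $s$, because $F_s$ keeps only one of the constraints in $F$. This proves \eqref{eq:upper}.

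\section{Proof of Corollary~\ref{cor}}
\label{sec:cor}

By Theorem~\ref{thm:main}, it is enough to show that $F(R)\ge\min_sF_s(R)$. In the first case, $U=X$ satisfies $\Delta_s(U)=H(X|Y_s)\le R$ for all $s$, so $F(R)=H(X)\ge F_s(R)$. In the second case, $P_{Y_{s'}|X}$ is $P_{Y_s|X}$ followed by a further channel. Data processing gives $\Delta_s(U)\le\Delta_{s'}(U)$ for all $U$ and $s$, so $F(R)=F_{s'}(R)$. This proves the corollary.

\begin{remark}
In general, the last inequality in \eqref{eq:upper} can be strict. Let $X=(B_1,B_2)$ consist of two independent fair bits, let $Y_s=B_s$ for $s\in\{1,2\}$, and let $0<R<1$. Independence gives $I(U;B_1)+I(U;B_2)\le I(U;X)$, that is, $I(U;X)\le\Delta_1(U)+\Delta_2(U)$. Hence $F(R)\le2R$. Now let $U$ reveal $B_s$ always and the other bit with probability $R$. Then $\Delta_s(U)=R$ and $I(U;X)=1+R$, so $\min_sF_s(R)\ge1+R>2R$.
\end{remark}

\section{Conclusion}
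\label{sec:concl}

We gave a short proof of the bounds of \cite{EWDB} for finite compound sources with a state-independent marginal at the sender and a one-way noiseless link of positive rate. Reliability in every state comes from the single inequality \eqref{eq:agree}, and the CR rate comes from the single line \eqref{eq:entropy}. The converse treats all states with one auxiliary, so it also identifies the lower bound as the capacity.

\appendix

We recall the standard convexity argument that the suprema defining $F$ and $F_s$ are attained. It is needed only to write them as maxima, as in \cite{EWDB}.

For a distribution $\nu$ on $\mc X$, let $\nu_s$ be the output distribution of $P_{Y_s|X}$ with input $\nu$, and put $g(\nu)=\big(\nu,H(\nu),(H(\nu_s))_{s\in\mc S}\big)$. The map $g$ is continuous on the simplex, so its range is a compact subset of a finite-dimensional space. The convex hull $\mc G$ of this range is compact by Carath\'eodory's theorem. Every auxiliary satisfies
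\[
\big(P_X,H(X|U),(H(Y_s|U))_{s\in\mc S}\big)=\sum_uP_U(u)\,g(P_{X|U=u})\in\mc G .
\]
Conversely, a convex combination $\sum_u\lambda_ug(\nu_u)$ with first component $P_X$ arises from the channel $P_{U|X}(u|x)=\lambda_u\nu_u(x)/P_X(x)$. The vectors of all auxiliaries therefore form a closed slice of $\mc G$. On this slice, $I(U;X)$ and the $\Delta_s(U)$ are continuous functions, and a constant $U$ meets all constraints. Each supremum is thus that of a continuous function over a nonempty compact set, and it is attained.

\end{document}
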